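\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\def\AV{\text{AV}}
\def\CC{\text{CC}}
\def\PAV{\text{PAV}}
\def\Top{\text{Top}}
\def\Slot{\text{Slot}}

\begin{document}

\title{The Exact Price of Strategyproofness for Deterministic Participatory Budgeting with Arbitrary Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Strategyproofness in Participatory Budgeting}
\institute{}
\maketitle

\begin{abstract}
In participatory budgeting (PB), voters approve projects and a voting rule chooses which ones to fund. Fairstein, Meir, Vilenchik and Gal~\cite{fairstein} compared rules by the fraction of the optimal social welfare and of the optimal representation that they guarantee. We ask how much of this trade-off remains when the rule must be strategyproof, where a voter's utility is the number of funded projects she approves.

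We answer the question exactly for deterministic rules, when projects may cost anything from $c_{min}$ up to the whole budget $L$. With $k=\lfloor L/c_{min}\rfloor$, no strategyproof rule guarantees more than $1/k$ of the optimal welfare, and none guarantees more than $1/k$ of the optimal representation. Funding only the most approved project attains both bounds, so the trade-off shrinks to a single point. If $L>2c_{min}$ and the rule must also exhaust the budget, both guarantees are zero. These results assume neither anonymity, neutrality nor efficiency. When project costs are capped, we determine the best welfare guarantee up to a logarithmic factor.
\end{abstract}

\section{Introduction}

Participatory budgeting (PB) lets residents decide how part of a public budget is spent. Each voter marks the projects she approves, and a voting rule selects a bundle of projects that fits the budget. Two standard measures of a bundle are its \emph{social welfare}, the total number of approvals of its projects, and its \emph{representation}, the number of voters who approve at least one of them.

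Fairstein et al.~\cite{fairstein} mapped the trade-off between these measures. Approval Voting (\AV) is optimal for welfare, Chamberlin--Courant (\CC) is optimal for representation, and Proportional Approval Voting (\PAV) lies between them. They also remark that voters know the rule and are free to vote strategically. Their guarantees refer to the submitted ballots, and need not hold for the true preferences once voters do so.

\paragraph{Running example}
A town has a budget of \$300. It can build a pool $z$ for \$300, or any of three playgrounds $a,b,d$ for \$100 each. Five voters approve only the pool, and each playground has one voter who approves only that playground. A ninth voter, Ann, approves $\{a,b,z\}$. The pool has welfare 6 and the playgrounds together have welfare 5, so \AV{} builds the pool. If Ann reports $\{a,b,d\}$, the two scores are exchanged, and she gets two projects she likes instead of one.

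\medskip
A crude way to remove such incentives is to fund the most approved project and nothing else. We call this rule \Top. If the five pool voters stay home, \Top{} builds one playground and leaves two thirds of the money unspent. Its welfare is then 2 where 5 is possible, and it represents 2 voters where 4 is possible.

One might expect to do much better. In multi-winner voting, where all costs are equal, \AV{} itself is strategyproof. Strategyproofness is known to conflict with proportionality axioms~\cite{peters}, but a rule may violate an axiom and still come close to the optimal welfare or representation. We therefore ask which pairs of guarantees are attainable by the entire class of strategyproof rules.

\subsection{Our Contribution}

We study deterministic rules in the model of~\cite{fairstein}, in which a voter's utility is the number of funded projects she approves. Let costs range over $[c_{min},L]$, and let $k=\lfloor L/c_{min}\rfloor$ be the largest number of projects that can be funded together. We prove the following.
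\begin{itemize}
\item Every strategyproof rule has utilitarian guarantee at most $1/k$ (Theorem~\ref{thm:sw}).
\item Every strategyproof rule has representation guarantee at most $1/k$ (Theorem~\ref{thm:rp}). This is our main technical result.
\item If $L>2c_{min}$, both guarantees of every strategyproof rule that exhausts the budget are $O(1/\sqrt N)$ for $N$ voters, and hence zero over all $N$ (Theorem~\ref{thm:exh}).
\end{itemize}
\Top{} guarantees $1/k$ in both measures, so it is worst-case optimal for both at once. Giving up one measure entirely does not improve the guarantee for the other. The bounds also hold for rules that treat voters or projects unequally, waste money, or take exponential time.

The constructions use expensive projects, and for welfare this is unavoidable. If costs are capped at $c_{max}$, the best utilitarian guarantee is $\max(c_{min},L-c_{max})/L$, up to a factor of order $1+\ln(c_{max}/c_{min})$ (Corollary~\ref{cor:main}). Table~\ref{tab:results} summarizes the results for unrestricted costs.

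\section{Related Work}

Utilitarian and representation guarantees were introduced by Lackner and Skowron~\cite{ls20} for multi-winner rules, and carried over to PB by Fairstein et al.~\cite{fairstein}. Elkind et al.~\cite{elkind} and Brill and Peters~\cite{brill} found the best multi-winner guarantees that are compatible with proportionality. We ask the corresponding question for strategyproofness, in the spirit of approximate mechanism design without money~\cite{pt}. Rey et al.~\cite{rey} survey the theory of PB.

The closest results are axiomatic impossibilities. Peters~\cite{peters} showed that no multi-winner rule is strategyproof, weakly efficient and proportional, for at least three seats and an electorate whose size is divisible by the number of seats. There are related theorems for rules with ties~\cite{kluiving} and for party-approval elections~\cite{delemazure}, and Lackner and Skowron~\cite{ls18} analyze strategic voting under common multi-winner rules. Caragiannis et al.~\cite{caragiannis} prove an impossibility for strong \emph{group} strategyproofness, with consequences for PB. We use only manipulations by single voters. We are not aware of an earlier tight bound on either guarantee for the class of all strategyproof PB rules.

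Incentives have also been studied when projects can be funded in part. Goel et al.~\cite{goel} show that knapsack voting is strategyproof in such a model, with utility measured in money. Cembrano et al.~\cite{cembrano} study the welfare of truthful budget aggregation, and Aziz et al.~\cite{aziz} study approximate strategyproofness in budget division. Our projects are indivisible.

Our proofs borrow three ideas. Pivotal voters are a classical tool in social choice~\cite{barbera}. Hiding one's approval of a project that others will secure is the free riding that drives the proof in~\cite{peters}. Using Ramsey's theorem to make a procedure depend only on the relative order of names is familiar from distributed computing~\cite{naor}.

\section{Preliminaries}

We write $[a]=\{1,\dots,a\}$. A PB instance $E=(A,cost,L)$ has a finite set $P$ of projects and a set $V$ of $N$ voters.
\begin{itemize}
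\item The profile $A:V\to 2^P$ gives the ballot of each voter. Ballots may be empty.
\item Each project $p$ has a cost $0<cost(p)\le L$. A bundle $W\subseteq P$ is \emph{feasible} if its total cost is at most $L$.
\item The utility of voter $i$ is $|A(i)\cap W|$. The social welfare and the representation of $W$ are
\[
SW(A,W)=\sum_{i\in V}|A(i)\cap W|,\qquad RP(A,W)=|\{i\in V: A(i)\cap W\ne\emptyset\}|.
\]
\end{itemize}

\subsection{Strategyproof Voting Rules}

A \emph{rule} $R$ maps each instance to one feasible bundle, its \emph{outcome}. We write $R(A)$ when the projects, costs and budget are fixed. A rule is \emph{exhaustive} if no project can ever be added to its outcome within the budget.

\begin{definition}[Strategyproofness]
A rule $R$ is strategyproof if $|A(i)\cap R(A)|\ge |A(i)\cap R(A')|$ whenever $A$ and $A'$ differ only in the ballot of voter $i$.
\end{definition}

We often use the following standard observation (see, e.g.,~\cite{delemazure}).

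\begin{lemma}\label{lem:group}
Let $R$ be strategyproof. If $A'$ arises from $A$ by letting some voters all switch to the same ballot $T$, then $|T\cap R(A')|\ge|T\cap R(A)|$.
\end{lemma}
\begin{proof}
Switch the voters one at a time. After her switch, a voter with true ballot $T$ could restore the previous outcome by reporting her previous ballot. So the number of funded projects of $T$ never falls. \qed
\end{proof}

\subsection{Worst-Case Guarantees}

The \emph{utilitarian ratio} $K^R_{SW}(E)$ is the welfare of the outcome divided by the largest welfare of a feasible bundle, with $0/0=1$. The \emph{utilitarian guarantee} $K^R_{SW}(L,c_{min},c_{max})$ is the infimum of this ratio over all instances with budget $L$ and costs in $[c_{min},c_{max}]$, where $c_{max}\le L$. The numbers of voters and projects are unrestricted. The \emph{representation ratio} and \emph{guarantee} $K^R_{RP}$ are defined likewise.

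\medskip
\emph{Remark.} In~\cite{fairstein} a rule may return several tied bundles and is judged by the worst of them. Our upper bounds apply to every such rule whose ties can be broken in a strategyproof way.

\subsection{Order-Invariant Rules}

A rule may use the names of projects in arbitrary ways. The next lemma, proved in Appendix~\ref{app:ramsey}, lets us assume that it uses only their order.

\begin{lemma}\label{lem:ramsey}
Let $R$ be strategyproof. Fix the voters, the budget, a finite set $P_0$ of projects with their costs, and a cost $c$. Regard every real number as a project of cost $c$. There is a map $R^*$ from profiles of finite ballots over $P_0\cup\mathbb R$ to feasible bundles such that:
\begin{enumerate}
\item[(i)] $R^*$ is strategyproof;
\item[(ii)] $R^*(h(A))=h(R^*(A))$ for every increasing bijection $h$ of $\mathbb R$, extended by the identity on $P_0$;
\item[(iii)] after renaming projects of cost $c$, every $A$ is the profile of a finite instance, consisting of $P_0$ and at least one project of cost $c$, on which $R$ returns $R^*(A)$ together with zero or more unapproved projects of cost $c$.
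\end{enumerate}
\end{lemma}
Unapproved projects affect neither measure. So by (iii), every ratio attained by $R^*$ is attained by $R$ on a finite instance.

\section{Worst-case Guarantees of Strategyproof Rules}

\begin{table}[t]
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Rule & Utilitarian & Representation\\
\hline
\AV & $1$ & $O(1/k)$\\
\CC & $\Theta(1/k)$ & $1$\\
\PAV & $\Theta((\log k)/k)$ & $\Theta(1/\log k)$\\
\hline\hline
\Top & $1/k$ (Prop.~\ref{prop:slot}) & $1/k$ (Prop.~\ref{prop:slot})\\
Any strategyproof rule & $\le 1/k$ (Thm.~\ref{thm:sw}) & $\le 1/k$ (Thm.~\ref{thm:rp})\\
Any exhaustive strategyproof rule & $0$ (Thm.~\ref{thm:exh}) & $0$ (Thm.~\ref{thm:exh})\\
\hline
\end{tabular}
\end{center}
\caption{Guarantees of deterministic rules for costs in $[c_{min},L]$, with $k=\lfloor L/c_{min}\rfloor$. The first three rows are from~\cite{fairstein}. The last row assumes $L>2c_{min}$.}\label{tab:results}
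\end{table}

We first prove the three upper bounds in Table~\ref{tab:results}, and then give the matching rules. The first two bounds use only two costs. Fix $c\le c_z\le L<c+c_z$ such that $k=\lfloor L/c\rfloor\ge2$. A \emph{two-level instance} has one project $z$ of cost $c_z$ and any number of \emph{cheap} projects of cost $c$. Its feasible bundles are $\{z\}$ and the sets of at most $k$ cheap projects.

Both proofs use voters like Ann. A voter \emph{holds} a pair $D$ of cheap projects if she reports $D\cup\{z\}$. She strictly prefers the whole pair to $z$, and $z$ to any cheap bundle that misses the pair. If she has the power to force $z$, then every other outcome must meet $D$. We use such voters to place more demands on the outcome than $k$ projects can satisfy.

\subsection{Utilitarian Guarantee}

\begin{theorem}\label{thm:sw}
Let $R$ be strategyproof and $N\ge4k(k^2+1)$. There is a two-level instance $E$ with $N$ voters and $5k$ cheap projects such that
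\[
K^R_{SW}(E)\le\frac1k+\frac{4(k^2+1)}{N}.
\]
\end{theorem}

Let $C$ be the set of cheap projects, and suppose that the ratio exceeds this bound on every profile. We need the following lemma, which we prove after the theorem.

\begin{lemma}\label{lem:pivot}
Under this supposition, $V$ has a partition into sets $Z$ and $F$, with $|F|>N/(k^2+1)$, such that:
\begin{enumerate}
\item[(i)] $z$ is not funded when $Z$ reports $\{z\}$ and $F$ reports $C$;
\item[(ii)] $z$ is funded whenever $Z$ and at least one voter of $F$ report $\{z\}$.
\end{enumerate}
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:sw}]
The voters of $Z$ report $\{z\}$ throughout. For $t=0,\dots,2k+1$ we construct a profile with the following properties.
\begin{itemize}
\item The project $z$ is not funded.
\item There are $t$ voters of $F$ who hold pairs $D_1,\dots,D_t$, and each project lies in at most two of these pairs. A cheap project in none of them is called \emph{unused}.
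\item The set $U_t$ of the other voters of $F$ reports a common ballot $T_t$. It consists of all unused projects and at most one more cheap project, which lies in exactly one pair.
\end{itemize}
Lemma~\ref{lem:pivot}(i) gives the profile for $t=0$.

Consider the profile for some $t\le2k$. At least $k$ projects are unused, so the optimal welfare is at least $k|U_t|$. Also $|U_t|\ge|F|/2$, since $|F|>4k$. If at most one project of $T_t$ were funded, the welfare would be at most $|U_t|+2k$. The ratio would then be at most
\[
\frac1k+\frac2{|U_t|}\le\frac1k+\frac4{|F|}<\frac1k+\frac{4(k^2+1)}N .
\]
So two projects $a,b\in T_t$ are funded, and we may assume that $b$ is unused.

Let one voter of $U_t$ switch to holding $D_{t+1}=\{a,b\}$. By Lemma~\ref{lem:group} her utility is at least 2, so $a$ and $b$ are still funded. Let the rest of $U_t$ switch to the ballot $T_{t+1}$ that consists of $b$ and the projects that remain unused. By Lemma~\ref{lem:group} a project of $T_{t+1}$ is funded, so $z$ is not. This is the profile for $t+1$.

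In the last profile, each of the $2k+1$ holders could obtain $z$ by reporting $\{z\}$, by Lemma~\ref{lem:pivot}(ii). By strategyproofness the outcome meets all $2k+1$ pairs. But it has at most $k$ projects, and each lies in at most two pairs. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:pivot}]
Property (i) holds for $Z=\emptyset$, because $\{z\}$ would have welfare zero. Take an inclusion-maximal $Z$ with property (i), and let $F=V\setminus Z$. In that profile the welfare is at most $k|F|$ and the optimum is at least $N-|F|$. The ratio exceeds $1/k$, so $|F|>N/(k^2+1)$.

Let $v\in F$, and let $Z\cup\{v\}$ report $\{z\}$. If everybody else reports $C$, then $z$ is funded by maximality, and no project of $C$ is. By Lemma~\ref{lem:group}, no project of $C$ is funded under any other reports of $F\setminus\{v\}$ either. The empty bundle has ratio zero, so the outcome is $\{z\}$. \qed
\end{proof}

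\subsection{Representation Guarantee}

\begin{theorem}\label{thm:rp}
Let $R$ be strategyproof and $\beta>1/k$. There is a two-level instance $E$ with $K^R_{RP}(E)<\beta$.
\end{theorem}

The previous proof does not carry over. There, one large group received two projects, so it could drop one and stay represented. A representation guarantee never calls for a second project for the same group. Instead we use $k$ separate parties. We let voters hold pairs until the outcome is almost determined, and then make many shifted copies of these pairs. The copies give $k+1$ groups of voters a way to free ride, and the rule cannot satisfy all of them.

Suppose that every two-level instance has representation ratio at least $\beta$. We fix the following constants, which depend only on $k$:
\begin{gather*}
\tau=k(k+1)+1,\qquad \delta=\frac1{4\tau},\qquad \Lambda=2\tau k\,\delta^{-(2\tau+1)}+1,\\
\mu_t=\Lambda^{2\tau(\tau+1-t)}\quad(0\le t\le\tau+1),\qquad f=(\tau+1)\mu_1 .
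\end{gather*}
Choose an integer $w$ with $\beta kw>w+f$. The electorate consists of $k$ \emph{parties} of $w$ voters each, and $k(kw+f)+f$ \emph{spare} voters. All outcomes below are those of the map $R^*$ from Lemma~\ref{lem:ramsey}, with $P_0=\{z\}$.

\paragraph{Good profiles.}
Let $X_j$ be the open interval $(j,j+1)$, and let $X=X_1\cup\dots\cup X_k$. A profile with ballots in $X\cup\{z\}$ is \emph{legal} if
\begin{itemize}
\item for each $j$, the voters of party $j$ report a common nonempty subset of $X_j$, and
\item at most $f$ spare voters report something other than $\emptyset$ or $\{z\}$.
\end{itemize}
In a legal profile the optimal representation is at least $kw$. In particular, $z$ is not funded when all spare voters report $\emptyset$.

Among the legal profiles that do not fund $z$, take one with the largest number $n_z$ of voters who report $\{z\}$. Its outcome represents at most $kw+f$ voters, so $n_z\le(kw+f)/\beta<k(kw+f)$. We can therefore choose a set $F$ of exactly $f$ spare voters that avoids these $n_z$ voters and includes all other spare voters with nonempty ballots. We call the voters of $F$ \emph{free}.

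From now on, the spare voters outside $F$ keep their ballots. A legal profile of this kind is \emph{good} if it does not fund $z$. We prove the next three lemmas after the theorem.

\begin{lemma}\label{lem:good}
Let $W$ be the outcome of a good profile.
\begin{enumerate}
\item[(i)] $W$ meets at least two of the intervals $X_j$.
\item[(ii)] $W$ meets every pair held by a free voter.
\item[(iii)] If party $j$ switches to a ballot $T\subseteq X_j$ that meets $W$, or some free voters switch to a ballot $T\subseteq X$ that meets $W$, then the new profile is good and its outcome meets $T$.
\item[(iv)] If some free voters switch to holding a pair $D\subseteq W$, the new profile is good.
\end{enumerate}
\end{lemma}

\paragraph{Chains.}
A \emph{cover} of a sequence of pairs is a set of at most $k$ cheap projects that meets each of them. A sequence $D_1,\dots,D_t$ of pairs in $X$ is a \emph{chain} if, for each $i$, some cover of $D_1,\dots,D_{i-1}$ misses $D_i$.

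\begin{lemma}\label{lem:chain}
There is a $t$ with $1\le t\le\tau$ such that:
\begin{enumerate}
\item[(i)] in some good profile, each pair of some chain of length $t$ is held by at least $\mu_t$ free voters;
\item[(ii)] if each pair of any chain of length $t$ is held by at least $\mu_{t+1}$ free voters in a good profile with outcome $W$, then $W$ is a cover of this chain, and $|W\setminus Q|\le1$ for every cover $Q$ of it.
\end{enumerate}
\end{lemma}

\paragraph{Free riding.}
The last lemma describes the situation from which we obtain the contradiction.

\begin{lemma}\label{lem:ride}
Fix the ballots of the parties. Let $G_0,\dots,G_k$ be disjoint nonempty sets of free voters, and prescribe a ballot for each of their members. Call a good profile an $i$-profile if the parties report the fixed ballots and the voters of $G_i$ report their prescribed ballots. Let $e\in X$, and let $Y_0,\dots,Y_k$ be disjoint finite subsets of $X\setminus\{e\}$. The following cannot all hold for every $i$:
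\begin{enumerate}
\item[(a)] some $i$-profile funds $e$;
\item[(b)] every $i$-profile that funds a project of some $Y_{i'}$, $i'\ne i$, also funds $e$;
\item[(c)] every $i$-profile funds a project of $Y_i$.
\end{enumerate}
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:rp}]
Take the profile and the chain from Lemma~\ref{lem:chain}(i). Let $S$ be the union of the pairs, so that $2\le|S|\le2\tau$. We have $\mu_t=\Lambda^{2\tau}\mu_{t+1}$. So we can choose disjoint groups $G_\omega$ of free voters, one for each vector $\omega\in[\Lambda]^S$, such that each group consists of $\mu_{t+1}$ holders of every pair.

\smallskip
\emph{Step 1: shifted copies.}
Surround the points $s\in S$ by disjoint open intervals $I_s\subseteq X$, and choose distinct points $s^{(1)},\dots,s^{(\Lambda)}\in I_s$. Given a set $S'\subseteq S$, define
\[
\varphi_\omega(s)=s^{(\omega_s)}\ \text{ for }s\in S',\qquad \varphi_\omega(s)=s\ \text{ for }s\in S\setminus S'.
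\]
The image of our chain under $\varphi_\omega$ is again a chain of length $t$. Given also a list $\mathcal B$ of party ballots, an \emph{$\omega$-profile} is a good profile in which the parties report $\mathcal B$ and each voter of $G_\omega$ holds the image of her pair under $\varphi_\omega$. Lemma~\ref{lem:chain}(ii) applies to every $\omega$-profile.

Call $(S',\mathcal B)$ \emph{viable} if an $\omega$-profile exists for at least a fraction $\delta^{|S'|}$ of all $\omega$. The starting profile gives a viable pair with $S'=\emptyset$. Fix a viable pair with $|S'|$ as large as possible.

We claim that for each $s\in S\setminus S'$, less than a fraction $\delta^{|S'|+1}$ of all $\omega$ have an $\omega$-profile that funds $s$. Let $s\in X_j$, and take such a profile. Apply an increasing bijection that is the identity outside $I_s$ and sends $s$ to $s^{(\omega_s)}$. By Lemma~\ref{lem:ramsey}(ii), the result is a good profile that funds $s^{(\omega_s)}$. No party other than $j$ has changed its ballot. Now let party $j$ switch to $\{s^{(1)},\dots,s^{(\Lambda)}\}$. By Lemma~\ref{lem:good}(iii), we obtain an $\omega$-profile for $S'\cup\{s\}$, with party ballots that do not depend on $\omega$. The claim follows from the maximality of $|S'|$.

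Since $|S|\delta\le1/2$, there is a set $\Omega\subseteq[\Lambda]^S$ of density at least $\delta^{2\tau}/2$ such that
\begin{equation}\label{eq:omega}
\text{each }\omega\in\Omega\text{ has an }\omega\text{-profile, and none that funds a project of }S\setminus S'.
\end{equation}

\smallskip
\emph{Step 2: choosing $k+1$ copies.}
Let $s\in S$. An \emph{$s$-star} is a set of $k+1$ vectors that agree in coordinate $s$ and pairwise differ in every other coordinate. Every subset of $[\Lambda]^S$ of density at least $\delta^{2\tau+1}$ contains an $s$-star. To see this, fix the value of coordinate $s$ so that the subset has at least this density in the resulting slice, and choose vectors greedily. Each chosen vector excludes at most a fraction $2\tau/\Lambda$ of the slice, and $2\tau k/\Lambda<\delta^{2\tau+1}$.

In particular, if $\Omega$ is split into at most $2\tau$ classes, the largest class contains an $s$-star for every $s$. In each case below, we apply Lemma~\ref{lem:ride} to the groups $G_\omega$ of such a star.

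\smallskip
\emph{Step 3: the contradiction.}

\emph{Case 1: for every $\omega\in\Omega$, every $\omega$-profile has its outcome inside $\varphi_\omega(S)$.}
By~\eqref{eq:omega}, these outcomes lie inside $\varphi_\omega(S')$. Classify each $\omega\in\Omega$ by some $s\in S'$ such that an $\omega$-profile funds $\varphi_\omega(s)$. Take the $s$ with the largest class, and an $s$-star in that class. Put $e=\varphi_\omega(s)$, which is the same throughout the star, and $Y_\omega=\varphi_\omega(S'\setminus\{s\})$. Condition (a) holds by the choice of $s$. Condition (b) holds because $Y_{\omega'}$ is disjoint from $\varphi_\omega(S')$ for $\omega'\ne\omega$. Condition (c) holds because every outcome has at least two projects, by Lemma~\ref{lem:good}(i). This contradicts Lemma~\ref{lem:ride}.

\emph{Case 2: for some $\omega_0\in\Omega$, the outcome $W$ of some $\omega_0$-profile contains a project $x\notin\varphi_{\omega_0}(S)$.}
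If $Q'$ is a cover of the shifted chain, so is $Q'\cap\varphi_{\omega_0}(S)$. By Lemma~\ref{lem:chain}(ii), $x$ is the only project of $W$ outside this smaller cover. Hence $W\setminus\{x\}$ is contained in every cover, and equals $\varphi_{\omega_0}(Q)$ for some $Q\subseteq S$. It is also a cover itself, because $W$ is one and $x$ lies in no pair. In particular $Q\ne\emptyset$.

The shifted chains differ only by a renaming of projects. So for every $\omega$, the set $\varphi_\omega(Q)$ is a cover that is contained in all covers. By Lemma~\ref{lem:chain}(ii),
\begin{equation}\label{eq:forced}
\text{every }\omega\text{-profile funds }\varphi_\omega(Q)\text{ and at most one more project.}
\end{equation}
Together with~\eqref{eq:omega}, this gives $Q\subseteq S'$.

Suppose first that $Q$ contains two distinct projects $s$ and $s'$. Take an $s$-star in $\Omega$, and put $e=\varphi_\omega(s)$ and $Y_\omega=\{\varphi_\omega(s')\}$. Conditions (a)--(c) follow from~\eqref{eq:omega} and~\eqref{eq:forced}, contradicting Lemma~\ref{lem:ride}.

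It remains to treat $Q=\{s\}$, say with $s\in X_j$. By~\eqref{eq:forced} and Lemma~\ref{lem:good}(i), every $\omega$-profile funds exactly two projects: $\varphi_\omega(s)$ and one outside $X_j$. For each $\omega\in\Omega$, choose an $\omega$-profile and call its second project $x_\omega$. Classify $\omega$ by the interval $X_{j'}$ that contains $x_\omega$. In the largest class, take an $s'$-star for any $s'\ne s$. Its $k+1$ projects $\varphi_\omega(s)$ are distinct.

Fix a point $e\in X_{j'}$. In the chosen profile of each $\omega$ in the star, let party $j'$ switch to $\{x_\omega\}$. By Lemma~\ref{lem:good}(iii), the profile stays good and funds $x_\omega$. Then apply an increasing bijection $h_\omega$ that is the identity outside $X_{j'}$ and sends $x_\omega$ to $e$. The resulting $k+1$ good profiles all fund $e$ and have the same party ballots.

Fix these party ballots, prescribe to $G_\omega$ the ballots it has in its new profile, and put $Y_\omega=\{\varphi_\omega(s)\}$. Then (a) holds. The pairs of $G_\omega$ still form a chain of length $t$ whose only minimal cover is $Y_\omega$. So, as before, every good profile in which $G_\omega$ holds these pairs funds exactly $\varphi_\omega(s)$ and one project outside $X_j$. This gives (c). It also gives (b), because every $Y_{\omega'}$ lies in $X_j$. Again we contradict Lemma~\ref{lem:ride}. \qed
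\end{proof}

\begin{proof}[of Lemma~\ref{lem:good}]
(i) Otherwise $W$ represents at most one party and the free voters. These are at most $w+f<\beta kw$ voters.

(ii) If a free voter reports $\{z\}$, the profile is legal and more than $n_z$ voters report $\{z\}$, so $z$ is funded. A holder can thus secure utility 1, and she must get it when she is truthful.

(iii) The new profile is legal. By Lemma~\ref{lem:group} its outcome meets $T$, so it is not $\{z\}$.

(iv) The new profile is legal. By Lemma~\ref{lem:group} the new holders have utility at least 2, so the outcome is not $\{z\}$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:chain}]
The pairs of a chain are distinct. If a project lies in $k+1$ of $D_1,\dots,D_{i-1}$, then every cover of these pairs contains it, so it is not in $D_i$. Thus each project lies in at most $k+1$ pairs. The first $t-1$ pairs of a chain of length $t$ have a cover, so $t-1\le k(k+1)$. Every chain therefore has length at most $\tau$.

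Statement (i) holds for $t=0$. Take the largest $t$ for which it holds, and consider a profile as in (ii). Its outcome $W$ is a cover by Lemma~\ref{lem:good}(ii). Suppose that a cover $Q$ misses a pair $D\subseteq W$. Appending $D$ gives a chain of length $t+1$. Keep $\mu_{t+1}$ holders of each old pair, and let $\mu_{t+1}$ other free voters switch to holding $D$. There are enough of them, since $f\ge(t+1)\mu_{t+1}$. The profile is good by Lemma~\ref{lem:good}(iv), contradicting the choice of $t$. This proves (ii).

Finally $t\ge1$, since for $t=0$ statement (ii) with $Q=\emptyset$ would contradict Lemma~\ref{lem:good}(i). \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:ride}]
Suppose that (a)--(c) hold for every $i$. Let $A$ be the profile in which the parties report the fixed ballots, each $G_i$ reports $Y_i\cup\{e\}$, and the remaining free voters report $\{e\}$.

Fix $i$, and start from an $i$-profile that funds $e$. Let the free voters outside all the groups switch to $\{e\}$. Then let each $G_{i'}$, $i'\ne i$, switch in turn to $Y_{i'}\cup\{e\}$. By Lemma~\ref{lem:good}(iii) and (b), after every step we have an $i$-profile that funds $e$. By (c), the last one funds at least two projects of $Y_i\cup\{e\}$. It differs from $A$ only on $G_i$. By Lemma~\ref{lem:group}, $R^*(A)$ also contains two projects of $Y_i\cup\{e\}$, and so it meets $Y_i$.

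Hence $R^*(A)$ meets $k+1$ disjoint sets, which is infeasible. \qed
\end{proof}

\subsection{Exhaustive Rules}

The experiments in~\cite{fairstein} show a clear benefit from spending leftover money, and \Top{} leaves a great deal of it. Under strategyproofness, spending it destroys even the guarantee of $1/k$.

\begin{theorem}\label{thm:exh}
Let $R$ be exhaustive and strategyproof, and let $c_{min}<L/2<c_{max}$. For each of the two measures, every integer $r\ge1$ and every $N\ge r^2+r$, there is an instance with $N$ voters and costs in $[c_{min},c_{max}]$ on which the ratio of $R$ is at most $2/r$. In particular,
\[
K^R_{SW}(L,c_{min},c_{max})=K^R_{RP}(L,c_{min},c_{max})=0 .
\]
\end{theorem}

\begin{proof}
Take a small $\gamma>0$. Apply Lemma~\ref{lem:ramsey} with $c=L/2+\gamma$ and $P_0=\{e,z\}$, where $cost(e)=L/2-\gamma$ and $cost(z)=L/2+2\gamma$. As $R$ is exhaustive, every outcome of $R^*$ is either $\{z\}$ or consists of $e$ and at most one real number.

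Suppose that the ratio always exceeds $2/r$. Let $r$ fixed voters report $\{z\}$ in all profiles below. Both optima are then at least $r$. Since $SW\ge RP$, every outcome has welfare greater than 2, whichever measure we consider.

Call a set $U$ of the other voters \emph{sufficient} if some $y\in\mathbb R$ is funded in a profile where $U$ reports $\{y\}$ and the remaining voters report distinct singletons in $\mathbb R\setminus\{y\}$. The set of all $N-r\ge r^2$ other voters is sufficient, since an outcome without $y$ would have ratio at most $1/r$. Take a smallest sufficient set $U$, with its profile. The welfare there is $|U|$, so $|U|\ge3$. Keep all ballots outside $U$ fixed.

Choose distinct $y_1,y_2$ close to $y$. By Lemma~\ref{lem:ramsey}(ii), the outcome is $\{y_i,e\}$ when $U$ reports $\{y_i\}$. Choose distinct $v_1,v_2\in U$ and put $U'=U\setminus\{v_1,v_2\}$. Let $A$ be the profile in which $v_i$ reports $\{y_i,e\}$ and $U'$ reports $\{y_1,y_2\}$. We show that $v_1$ can obtain $\{y_1,e\}$ from $A$ by reporting $\{y_1\}$.

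Start with all of $U$ reporting $\{y_1\}$, and let $v_2$ switch to $\{y_2,e\}$. By Lemma~\ref{lem:group} the outcome is not $\{z\}$. It contains $y_1$, since otherwise its welfare is at most 2. Now let $U'$ switch to $\{y_1,y_2\}$. We have reached the profile in which only $v_1$ deviates from $A$, and by Lemma~\ref{lem:group} it funds $y_1$ or $y_2$. If it funded $y_2$, then $y_2$ would remain funded after $U\setminus\{v_1\}$ switches to $\{y_2\}$. This smaller set would be sufficient. So the outcome is $\{y_1,e\}$.

By strategyproofness, $y_1\in R^*(A)$. By symmetry, $y_2\in R^*(A)$. These two projects together exceed the budget. \qed
\end{proof}

\subsection{Matching Rules}

For an integer $q\ge1$, consider slots $1,2,\dots$, where slot $j$ can take one project of cost at most $L/((j-1)q+1)$. A set of projects is \emph{independent} if its members can be placed in distinct slots. The independent sets form a transversal matroid, so the greedy algorithm finds one of maximum weight for any nonnegative weights~\cite{oxley}.

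The rule $\Slot_q$ scans the projects by decreasing number of approvals, with ties broken in a fixed order. It funds each project that keeps the funded set independent. For $q=\lfloor L/c_{min}\rfloor$ only the first slot can be used, and the rule is \Top.

\begin{proposition}\label{prop:slot}
Let costs lie in $[c_{min},c_{max}]$, and let $k=\lfloor L/c_{min}\rfloor$. Suppose that $q=k$, or that $q(L-c_{max})\ge L(1+\ln(c_{max}/c_{min}))$. Then $\Slot_q$ returns feasible bundles and is strategyproof. Its utilitarian guarantee is at least $1/q$, and its representation guarantee is at least $1/k$.
\end{proposition}

\begin{proof}
Feasibility is clear for $q=k$. In the other case, slot $i+1$ can be used only if $i\le L/(qc_{min})$. So an independent set costs at most
\[
c_{max}+\int_0^{L/(qc_{min})}\min\Big(c_{max},\frac L{qx}\Big)\,dx
=c_{max}+\frac Lq\Big(1+\ln\frac{c_{max}}{c_{min}}\Big)\le L .
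\]

The $i$-th most expensive project of a feasible bundle costs at most $L/i$. Dealing the projects in this order to $q$ piles in turn therefore gives $q$ independent sets. For an optimal bundle, one of them has at least $1/q$ of the optimal welfare, and so does the outcome. The outcome also contains a most approved project. No feasible bundle has more than $k$ projects, which gives the representation guarantee.

A project is funded exactly when it is not in the matroid span of the projects scanned before it. Moving a project $p$ earlier cannot remove $p$ or bring in another project, and all bases have the same size. So an added approval of $p$ either changes nothing or exchanges one funded project for $p$. Now pass from a false ballot to the true one, one approval at a time. Adding a true approval can only exchange some project for an approved one. Deleting a false approval can only exchange an unapproved project for some other one. The voter's utility never falls. \qed
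\end{proof}

\begin{corollary}\label{cor:main}
Let costs range over $[c_{min},c_{max}]$. Put $k=\lfloor L/c_{min}\rfloor$ and $\Delta=\max(c_{min},L-c_{max})$.
\begin{enumerate}
\item[(i)] Suppose that $c_{max}>L-c_{min}$. Some strategyproof rule has utilitarian guarantee at least $\alpha$ and representation guarantee at least $\beta$ if and only if $\alpha\le1/k$ and $\beta\le1/k$.
\item[(ii)] For any $c_{max}$, both guarantees of every strategyproof rule are at most $2\Delta/L$, and some strategyproof rule has utilitarian guarantee at least
\[
\frac{\Delta}{2L\,(1+\ln(c_{max}/c_{min}))}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) \Top{} attains both bounds. They cannot be exceeded if $k=1$. For $k\ge2$, apply Theorems~\ref{thm:sw} and~\ref{thm:rp} with $c=c_{min}$ and $c_z=c_{max}$.

(ii) The upper bound is trivial if $\Delta\ge L/2$. Otherwise apply the two theorems with $c_z=c_{max}$ and any $c\in(\Delta,L/2]$. They give the bound $1/\lfloor L/c\rfloor\le2c/L$, and we let $c$ tend to $\Delta$. For the lower bound, use \Top{} if $\Delta=c_{min}$. Otherwise use $\Slot_q$ with $q=\lceil L(1+\ln(c_{max}/c_{min}))/\Delta\rceil$. \qed
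\end{proof}

These results have three consequences for the choice of a rule.
\begin{itemize}
\item With unrestricted costs, a rule that beats $1/k$ in either measure is manipulable under every deterministic way of breaking its ties.
\item Small differences in cost can have a large effect. If all projects cost $L/2$, then \AV{} is exhaustive, strategyproof and optimal for welfare. If costs may differ from $L/2$ by an arbitrarily small amount in both directions, no exhaustive strategyproof rule has a positive guarantee.
\item A cap on costs helps. Capping them at $L/2$ raises the attainable utilitarian guarantee from $1/k$ to $\Omega(1/\log k)$.
\end{itemize}

\section{Conclusions and Future Work}

We determined which utilitarian and representation guarantees deterministic strategyproof PB rules can attain when costs are unrestricted. In the worst case no such rule improves on funding a single project, in either measure. When $L>2c_{min}$, those that exhaust the budget have no positive guarantee at all.

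Several questions are not settled here. Our bound on representation weakens as the cap on costs falls, and says nothing once $c_{max}\le L/2$. For welfare, a logarithmic gap remains under a cap. Theorems~\ref{thm:rp} and~\ref{thm:exh} use Ramsey's theorem, so their instances have very many projects, and it would be useful to know how few suffice. Finally, we did not treat randomized rules or utilities measured by cost. Randomization does help for welfare: a fair coin toss between \Top{} and a slot rule on the projects of cost at most $L/2$ guarantees $\Omega(1/\log k)$ in expectation, because a feasible bundle contains at most one costlier project.

\appendix

\section{Proof of Lemma~\ref{lem:ramsey}}\label{app:ramsey}

We use Ramsey's theorem~\cite{ramsey} in the following form. For every $d$ and every finite set of colors there is an $m$ with this property: for any coloring of the subsets of $[m]$ of size at most $d$, there is a $d$-element set $H\subseteq[m]$ in which any two subsets of equal size have the same color.

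\begin{proof}
A \emph{pattern} of width $\ell$ is a profile of the fixed voters over $P_0\cup[\ell]$ in which every project of $[\ell]$ is approved by somebody. There are finitely many patterns of each width.

Consider $R$ on the projects $P_0\cup[m]$, where those in $[m]$ cost $c$. Let $I\subseteq[m]$ have size $\ell$. For a pattern of width $\ell$, rename $[\ell]$ as $I$ in increasing order, apply $R$, delete the funded projects outside $P_0\cup I$, and rename back. This defines a map from the patterns of width $\ell$ to subsets of $P_0\cup[\ell]$. Use this map as the color of $I$.

For each $d$, Ramsey's theorem gives $m_d$ and a $d$-element set $H_d\subseteq[m_d]$ on which these colors depend only on the size. They define a single map $g_d$ on the patterns of width at most $d$. There are countably many patterns, each with finitely many possible values. By a diagonal argument, there is an infinite sequence of values of $d$ along which $g_d$ is eventually constant on every pattern. Let $g$ be the limit.

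Given a profile $A$ over $P_0\cup\mathbb R$, rename its approved reals as $1,\dots,\ell$ in increasing order, apply $g$, and rename back. This defines $R^*(A)$, and (ii) is immediate. For large $d$ in the sequence, any increasing embedding of these reals into $H_d$ gives the instance required in (iii). In particular $R^*(A)$ is feasible.

For (i), let $A$ and $A'$ differ only in the ballot of voter $i$. For large $d$ in the sequence, embed all reals approved in $A$ or $A'$ into $H_d$ in increasing order, and identify them with their images. Then $R^*(A')\subseteq R(A')$, and nobody in $A$ approves a project of $R(A)\setminus R^*(A)$. Therefore
\[
|A(i)\cap R^*(A)|=|A(i)\cap R(A)|\ge|A(i)\cap R(A')|\ge|A(i)\cap R^*(A')| ,
\]
as required. \qed
\end{proof}

\end{document}
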